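\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.9\textwidth}{\bf #1}\begin{itemize}#2\end{itemize}\end{minipage}}\end{center}}

\begin{document}

\title{Approximating a Convex Hull by $K$ of Its Points\\ to Within $O(\log m+\log^* K)$ in Fixed Dimension $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a set $S$ of $n$ points in $\mathbb{R}^m$ and a budget $K$, we wish to choose $K$ points of $S$ whose convex hull is as close as possible to $\conv(S)$ in Hausdorff distance. The problem arises in convex hull simplification and in the recovery of vertices from perturbed data. We introduce the {\it Budgeted Vertex Algorithm} (BVA), a randomized algorithm that returns at most $K$ points of $S$ with error within a factor $O(\log m+\log^*K)$ of the optimum, for every input and every norm. Its expected running time is $n^{O(m\log m)}$ times a polynomial in the input length, hence polynomial in each fixed dimension. The dependence of the factor on $m$ is nearly optimal. For every sufficiently large fixed $m$, it is NP-hard to attain a factor $c\log m/\log\log m$ in the Euclidean norm, where $c>0$ is an absolute constant.

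Next we consider the Euclidean norm in arbitrary dimension. Let $R$ be the diameter of $S$ and suppose some $K$ points have error at most $\eps R$. Given $\eps$, BVA finds at most $K$ points with error $O(\eps R(\log(1/\eps)+\log^*K))$ in expected time $n^{O(\eps^{-2}\log(1/\eps))}\mathrm{poly}(m)$. The same bounds hold for approximating a hull with $K$ vertices from an $\eps R$-perturbation of its points, with no robustness assumption. For every sufficiently small fixed $\eps$, error $c\,\eps R\log(1/\eps)/\log\log(1/\eps)$ is NP-hard to attain.
\end{abstract}

\section{Introduction}

This article introduces the {\it Budgeted Vertex Algorithm} (BVA). Its input is an integer $K$ and a set $S\subset\mathbb{R}^m$ of $n\ge2$ points, of diameter $R$ in a given norm. Its output is a set of at most $K$ points of $S$ that approximates $\conv(S)$ nearly as well as any $K$ points of $S$ can. To be precise, for $Q\subseteq S$ put
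\[
\err(Q)=\frac1R\max_{p\in S}d(p,\conv(Q)),\qquad \opt_K=\min\{\err(Q): Q\subseteq S,\ |Q|\le K\}.
\]
Thus $R\cdot\err(Q)$ is the Hausdorff distance between $\conv(Q)$ and $\conv(S)$. We first review where the problem comes from and what is known about it.

The All Vertex Triangle Algorithm (AVTA) of \citet{avta}, built on the Triangle Algorithm of \citet{kalantari}, computes the $K$ vertices of $\conv(S)$ in $O(nK(m+\gamma^{-2}))$ operations, provided each vertex is at Euclidean distance at least $\gamma R$ from the hull of the other vertices. If the points are perturbed by $\eps R$, it recovers the perturbed vertices when $\sigma_*\ge4\eps$. Here $\sigma_*R$ is the least distance from a vertex to the hull of all the other points of $S$. Without such an assumption AVTA still approximates the hull, but its authors note that they have no nontrivial bound on the size of its output. Yet in their applications, topic modeling and non-negative matrix factorization, one wants $K$ points. Other algorithms that return $K$ points also rely on a separation of the vertices, see \citet{agkm}, \citet{gillisluce} and \citet{bkk}. Our question is what can be achieved with $K$ points when nothing is assumed about the input.

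In the plane an optimal set can be computed in polynomial time, see \citet{klimenko} and \citet{budgeted}. In higher dimensions the known algorithms exceed the budget. Suppose $\opt_K\le\eps$. The hitting set method of \citet{clarkson} and \citet{bg} gives error $\eps$ with $O(mK\log K)$ points. For the Euclidean norm, \citet{bhr} obtain error $2\eps$ with $O(K\eps^{-2}\log n)$ points, and error $O(\eps^{1/3})$ with $O(K\eps^{-2/3})$ points. To our knowledge, no approximation factor for the error has been published for any $m\ge3$ when the budget must be respected.

Our results are as follows. Here $\log^*K$ is the iterated logarithm, taken to be at least $1$, and $c>0$ is an absolute constant.

(1) For every norm and $m\ge2$, BVA finds at most $K$ points of $S$ with error
\[
O(\log m+\log^*K)\cdot\opt_K .
\]
The expected time is $n^{O(m\log m)}$ times a polynomial in the input length (Theorem \ref{thm:main}).

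(2) For the Euclidean norm in any dimension, given $\eps$ with $\opt_K\le\eps\le1/2$, BVA finds at most $K$ points of $S$ with error
\[
O\big(\eps(\log(1/\eps)+\log^*K)\big).
\]
The expected time is $n^{O(\eps^{-2}\log(1/\eps))}\mathrm{poly}(m)$, so the exponent depends on neither $K$ nor $m$ (Theorem \ref{thm:main}).

(3) The corresponding bounds hold for approximating a hull with $K$ vertices from a perturbation of its points, with no condition on $\gamma$ or $\sigma_*$ (Theorem \ref{thm:perturb}).

(4) For the Euclidean norm and every sufficiently large fixed $m$, a factor $c\log m/\log\log m$ in (1) is NP-hard to attain. For every sufficiently small fixed $\eps$, so is error $c\,\eps\log(1/\eps)/\log\log(1/\eps)$ in (2). Both statements remain true if the budget may be exceeded by a given constant factor (Theorem \ref{thm:hard}).

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|l|l|l|l|}
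\hline
Algorithm & Norm & Points & Error & Time\\
\hline
Hitting sets & Euclidean & $O(mK\log K)$ & $\eps$ & polynomial\\
\citet{bhr} & Euclidean & $O(K\eps^{-2}\log n)$ & $2\eps$ & polynomial\\
\citet{bhr} & Euclidean & $O(K\eps^{-2/3})$ & $O(\eps^{1/3})$ & polynomial\\
\hline
BVA & any & $K$ & $O(\eps(\log m+\log^*K))$ & $n^{O(m\log m)}$\\
BVA & Euclidean & $K$ & $O(\eps(\log(1/\eps)+\log^*K))$ & $n^{O(\eps^{-2}\log(1/\eps))}\mathrm{poly}(m)$\\
\hline
\end{tabular}
\caption{Guarantees when a bound $\eps\ge\opt_K$ is given.}
\label{tab}
\end{table}

Table \ref{tab} compares (1) and (2) with the earlier bounds. BVA starts from a convex relaxation of the kind used for separable matrix factorization by \citet{hottopixx} and \citet{gillisluce}. A solution puts weights of total $K$ on the points and writes each point, up to error $\eps$, as an average of weighted points. Sampling from the weights loses a factor $D$ in the number of points, where $D$ is $m$ or $\eps^{-2}$.

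The main step is to trade this factor $D$ in size for $O(\eps\log D)$ in error. We read the averages as the transitions of a random walk and follow the walk for about $\log D$ steps. If it spreads over weight more than about $D\log D$, a sample of $O(K)$ points is dense enough. If it does not, its growth stalls on a set of some weight $r=O(D\log D)$. There we replace the fractional steps of the walk by integral ones, one at a time, by exhaustive search. This produces $O(r)$ points that take care of weight $\Omega(r)$, so the relaxation pays for them.

Several ingredients come from elsewhere. The repeated covering that gives the term $\log^*K$, and the idea of selecting a point that stands in for an optimal one, are from the asymmetric $k$-center algorithms of \citet{pv} and \citet{archer}. Adding an inequality to a relaxation whenever rounding fails goes back to \citet{carr}. Ordering the states of a walk by density follows \citet{ls}. Our hardness proof is layered like that of \citet{chuzhoy}, and uses the moment curve to reach a fixed dimension, as do \citet{mrr}.

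The article is organized as follows. Section \ref{sec:review} reviews duality and sampling. Section \ref{sec:list} describes the relaxation and finds $O(DK)$ points. Section \ref{sec:walk} reduces their number to $O(K)$, and Section \ref{sec:bva} to $K$. Section \ref{sec:perturb} treats perturbed input. Section \ref{sec:hard} proves the lower bounds.

\section{Review of Duality and Sampling}\label{sec:review}

In Sections \ref{sec:review}--\ref{sec:bva} we scale so that $R=1$. We fix $\eps\in(0,1]$ and $D\ge2$ such that
\begin{equation}\label{eq:D}
D\ge m,\qquad\text{or}\qquad\text{the norm is Euclidean and } D\ge\eps^{-2}.
\end{equation}
All constants hidden in $O(\cdot)$ are absolute. Vectors and matrices are indexed by the points of $S$. For a nonnegative vector $\mu$, a set $A$ and a function $g$, we write $\mu(A)=\sum_{p\in A}\mu_p$ and $\mu(g)=\sum_p\mu_pg(p)$. The dual norm is $\Vert\cdot\Vert_*$.

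\begin{definition}
A {\it slack function} is a function $g(x)=b-u^Tx$ with $\Vert u\Vert_*\le1$ that is nonnegative on $S$. It is {\it tight} if $\min_Sg=0$.
\end{definition}

If $g$ is a slack function, so is $g/a$ for $a\ge1$. By the separation theorem, $d(p,\conv(Q))$ is the maximum of $u^Tp-\max_{q\in Q}u^Tq$ over $\Vert u\Vert_*\le1$. Maximizing over $p\in S$ gives the following.

\begin{prop}\label{prop:dual}
$\err(Q)\le\delta$ if and only if $\min_Qg\le\delta$ for every tight slack function $g$. \qed
\end{prop}

\begin{definition}
A stochastic matrix $P$ is {\it accurate} if $\Vert p-\sum_qP_{pq}\,q\Vert\le\eps$ for every $p\in S$.
\end{definition}

\begin{prop}\label{prop:stop}
Let $\xi_0=p,\xi_1,\dots,\xi_T$ be a random walk on $S$ in which each step uses an accurate matrix, not necessarily the same one. For every stopping time $\tau\le T$ and every slack function $g$,
\[
\mathbb{E}\,g(\xi_\tau)\le g(p)+T\eps .
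\]
\end{prop}

\begin{proof}
Since $g$ is affine and $1$-Lipschitz, $g(\xi_t)-t\eps$ is a supermartingale.
\end{proof}

The next lemma is the only place where (\ref{eq:D}) is used.

\begin{lemma}\label{lem:sample}
There is an absolute constant $c_0\ge1$ with the following property. Let $\theta,\beta\in(0,1)$, and draw $N\ge c_0\theta^{-2}(D+\ln(1/\beta))$ independent points from a probability vector $\mu$ on $S$. With probability at least $1-\beta$, for every slack function $g$ and every $s$ with $\mu(\{g\le s\})\ge\theta$, the sample contains a point where $g\le s+\eps$.
\end{lemma}

\begin{proof}
We use three standard facts, see \citet[Section 3]{bbl}. First, for a class of $[0,1]$-valued functions with Rademacher average $\mathcal R_N$, with probability at least $1-\beta$ no mean exceeds its sample mean by more than $O(\mathcal R_N+\sqrt{\ln(1/\beta)/N})$. Second, indicator functions of a class of VC dimension $V$ have $\mathcal R_N=O(\sqrt{V/N})$. Third, composition with a Lipschitz function increases $\mathcal R_N$ by at most a constant times the Lipschitz constant.

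If $D\ge m$, apply the first two facts to halfspaces, which have VC dimension $m+1$.

In the Euclidean case, move a point of $S$ to the origin and consider the functions $\phi((b-u^Tx)/\eps)$, where $\Vert u\Vert\le1$ and $\phi(a)=\min\{1,\max\{0,1-a\}\}$. On $S$ nothing is lost by requiring $|b|\le2$. The functions $b-u^Tx$ have Rademacher average at most $3/\sqrt N$, so $\mathcal R_N=O(\sqrt{D/N})$. The function $\phi((g-s)/\eps)$ has mean at least $\theta$. For large $c_0$ its sample mean is therefore positive, which is the claim.
\end{proof}

\begin{remark}\label{rem:model}
Running times count arithmetic operations and solutions of convex programs of polynomial size, whose constraints are linear or bound the norm or its dual. If the unit ball has a rational linear description, these are linear or convex quadratic programs. For rational input the bounds then hold for bit operations, up to a polynomial in the input length (see also Remark \ref{rem:bits}). Changing the norm by a factor $2$ affects only our constants, including $c_0$. Every norm is within such a factor of one with $2^{O(m)}$ facets, and the Euclidean norm is within such a factor of one with a linear description of polynomial size \citep{btn}.
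\end{remark}

\section{Sampling from a Convex Relaxation}\label{sec:list}

BVA repeatedly solves a {\it completion problem}. We are given a set $F\subseteq S$ of free points and an integer $1\le k\le K$, with the promise that
\begin{equation}\label{eq:promise}
\err(F\cup O)\le\eps\quad\text{for some } O\subseteq S\setminus F \text{ with } |O|\le k .
\end{equation}
We look for $O(k)$ points that have small error together with $F$. Call a pair $(y,X)$ {\it feasible} if
\begin{equation}\label{eq:relax}
y\in[0,1]^{S\setminus F},\qquad y(S\setminus F)\le k,\qquad X\text{ is accurate},\qquad X_{pq}\le y_q\quad(p\in S,\ q\notin F).
\end{equation}
The feasible pairs form a compact convex set. By (\ref{eq:promise}) it contains a pair $(y^*,X^*)$ in which $y^*$ is the indicator vector of $O$. We fix such a pair for the analysis.

The following lemma replaces a list of points by a random sample.

\begin{lemma}\label{lem:replace}
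Let $w\ge0$ be a vector on $S\setminus F$ of total weight at most $\kappa$. For each $p$ in a set $L\subseteq S$, let $\mu^p$ be a probability vector on $S$ with $\mu^p\le w$ outside $F$. Given $\theta\in(0,1]$ and $\beta\in(0,1/2]$, in expected polynomial time we can find $L'\subseteq S$ with
\[
|L'|\le O\big(\kappa\,\theta^{-2}(D+\ln(1/\beta))\big)+2\beta|L|
\]
such that every $p\in L\setminus L'$ satisfies
\begin{equation}\label{eq:replace}
\min_{F\cup L'}g\le(1+\theta)\mu^p(g)+\eps\quad\text{for every slack function } g .
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\lceil4c_0\theta^{-2}(D+\ln(2/\beta))\rceil$. Put each $q\notin F$ into $L'$ independently with probability $\min\{1,2Nw_q\}$.

Fix $p\in L$, and draw a Poisson number, with mean $2N$, of independent points from $\mu^p$. Different points appear in this sample independently, and $q\notin F$ appears with probability at most $\min\{1,2Nw_q\}$. So we can couple the two experiments in such a way that $F\cup L'$ contains the sample. The sample has fewer than $N$ members with probability at most $e^{-N/4}\le\beta/2$. By Markov's inequality, the set $\{g\le(1+\theta)\mu^p(g)\}$ has $\mu^p$-weight at least $\theta/2$. Lemma \ref{lem:sample} now shows that (\ref{eq:replace}) fails with probability at most $\beta$.

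We can test (\ref{eq:replace}) by maximizing a concave function of $g$ over the convex set of slack functions. Add to $L'$ every $p$ that fails the test. The expected size of $L'$ is at most $2N\kappa+\beta|L|$. Repeat until the size is at most twice this bound.
\end{proof}

\begin{thm}\label{thm:list}
Given a feasible pair $(y,X)$, in expected time polynomial in $n$, $m$ and $D$ we can find $L\subseteq S$ with
\[
|L|=O(Dk),\qquad \err(F\cup L)=O(\eps\log^*K).
\]
\end{thm}

\begin{proof}
If $y=0$, take $L=\emptyset$. Otherwise let $g$ be tight and $g(p)=0$. The row of $X$ indexed by $p$ gives $g$ mean at most $\eps$, so it puts weight at least $1/2$ on $\{g\le2\eps\}$. Thus this set meets $F$ or has $y$-weight at least $1/2$. Apply Lemma \ref{lem:sample} with $\mu$ proportional to $y$, $\theta=1/(2k)$ and $\beta=1/2$. After an expected two trials we obtain $L$ with $|L|=O(Dk^2)$ and $\err(F\cup L)\le3\eps$.

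We now shorten $L$ in rounds. Suppose $|L|\le bDk$ and $\err(F\cup L)\le\eta$. Apply Lemma \ref{lem:replace} with $w=y$, $\theta=1/\ln b$, $\beta=1/b$, and the rows of $X$ as the vectors $\mu^p$. Since $\mu^p(g)\le g(p)+\eps$, Proposition \ref{prop:dual} gives
\[
|L'|\le(c_1\ln^3b)Dk,\qquad \err(F\cup L')\le(1+\theta)(\eta+2\eps),
\]
for an absolute constant $c_1$. Choose $b_0\ge e^2$ so that $c_1\ln^3b\le\sqrt b$ for $b\ge b_0$. Replace $L$ by $L'$ and $b$ by $c_1\ln^3b$ as long as $b\ge b_0$.

Initially $b=O(k)$, so there are $O(\log^*K)$ rounds. The value of $\theta$ at least doubles from one round to the next and never exceeds $1/2$. Hence the values of $\theta$ sum to at most $1$, and the product of the factors $1+\theta$ is at most $e$. The final error is $O(\eps\log^*K)$.
\end{proof}

\section{Rounding Along Random Walks}\label{sec:walk}

In this section we remove the factor $D$ from Theorem \ref{thm:list}. Let $T$ be the least positive even integer with $2^T\ge DT$, and put $M=2^T$. Then
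\begin{equation}\label{eq:TM}
T=O(\log D),\qquad DT\le M=O(D\log D).
\end{equation}

\subsection{Replacing Fractional Steps by Integral Steps}

Not every feasible pair can be rounded. When rounding fails, we will find an inequality that excludes the pair.

\begin{definition}
A {\it cut} for a feasible pair $(y,X)$ is a linear inequality, with coefficients in $[-1,1]$, that is satisfied by $(y^*,X^*)$ and is violated at $(y,X)$ by at least $1/(32T)$.
\end{definition}

Let $U_1,\dots,U_T\subseteq S\setminus F$. We say a walk is {\it caught} if $\xi_s\in U_s$ for some $1\le s\le T$. Given a nonnegative vector $\nu$ of total weight at most $1$, define
\[
\Phi(P_1,\dots,P_T)=\sum_p\nu_p\Pr\big(\text{the walk from $p$ whose $s$-th step uses $P_s$ is caught}\big).
\]

\begin{lemma}\label{lem:local}
Let $(y,X)$ be feasible, and let $\lambda\in(0,1]$ satisfy $\lambda y(U_s)\le1$ for all $s$. In time $n^{O(1/\lambda)}\mathrm{poly}(m,T)$ we can find either a cut, or sets $Q_s\subseteq U_s$ and accurate matrices $P_s$ such that the columns of $P_s$ indexed by $U_s\setminus Q_s$ are zero and
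\begin{equation}\label{eq:local}
\Phi(P_1,\dots,P_T)-\lambda\sum_s|Q_s|\ \ge\ \Phi(X,\dots,X)-\lambda\sum_sy(U_s)-\frac1{32}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $P_1,\dots,P_{s-1}$ have been chosen. As a function of its $s$-th argument,
\[
\Phi(P_1,\dots,P_{s-1},P,X,\dots,X)=\text{constant}+\Psi(P),\qquad \Psi(P)=\sum_{p,q}\nu'_pP_{pq}V_q .
\]
Here $\nu'_p$ is the weight that is at $p$ at time $s-1$ and has not been caught. The number $V_q$ is $1$ for $q\in U_s$, and otherwise it is the probability that a walk at $q$ at time $s$ is caught later. In particular $0\le\Psi(P)\le1$ for every stochastic $P$. Put
\[
\zeta=\Psi(X)-\lambda y(U_s)-\frac1{32T}\ \ge\ -2 .
\]
For each $Q\subseteq U_s$ with $|Q|\le3/\lambda$, maximize $\Psi(P)$ over the accurate matrices whose columns in $U_s\setminus Q$ are zero, if there are any. If some pair has $\Psi(P)-\lambda|Q|\ge\zeta$, take it as $(Q_s,P_s)$. If this succeeds for every $s$, adding the $T$ inequalities gives (\ref{eq:local}).

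Suppose it fails at step $s$. We claim that
\begin{equation}\label{eq:cut}
\Psi(X^*)-\lambda y^*(U_s)\le\zeta .
\end{equation}
Otherwise $Q=O\cap U_s$ satisfies $\lambda|Q|\le\Psi(X^*)-\zeta\le3$. The columns of $X^*$ in $U_s\setminus Q$ are zero, so the search would have succeeded with this $Q$. Hence (\ref{eq:cut}) holds, and it is a cut for $(y,X)$.
\end{proof}

\subsection{Walks That Do Not Spread}

Fix a feasible pair $(y,X)$, a set $A$ with $F\subseteq A\subseteq S$, and a point $p\in S$. In this subsection all walks use $X$, and $\Pr_q$ refers to the walk started at $q$. Let $S'=\{q\in S\setminus A:y_q>0\}$. By (\ref{eq:relax}), from time $1$ on every walk lies in $A\cup S'$. For $q\in S'$ put
\[
G_q=\sum_{t=1}^T{\Pr}_p(\xi_t=q),\qquad \rho_q=G_q/y_q .
\]
Every entry in column $q$ of $X$ is at most $y_q$, so $\rho_q\le T$. Also $\sum_qG_q\le T$.

List $S'$ in order of nonincreasing $\rho_q$. Let $\omega(q)$ be $1$ plus the $y$-weight of the initial segment that ends with $q$, and put
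\[
U(r)=\{q\in S':\omega(q)\le r\},\qquad r\ge0 .
\]
These sets depend on $p$ and $A$, and they satisfy $y(U(r))\le r$. By the ordering, $\rho_q(\omega(q)-1)\le\sum_{q'}G_{q'}\le T$. Adding $\rho_q\le T$ we get
\begin{equation}\label{eq:density}
G_q\le\frac{2T}{\omega(q)}\,y_q .
\end{equation}

\begin{definition}
The point $p$ is {\it trapped} (with respect to $A$) if $\Pr_p(\xi_1,\dots,\xi_T\in U(M))\ge1/2$.
\end{definition}

Lemma \ref{lem:local} pays for each step of the walk separately. We therefore need target sets whose weights are summable over time. The next lemma provides them.

\begin{lemma}\label{lem:trap}
If $p$ is trapped, there is a value $r\le M$ of $\omega$ such that
\begin{equation}\label{eq:trap}
\sum_{q\in U(r)}y_q\,{\Pr}_q\Big(\xi_s\in U\big(16r/s^2\big)\text{ for some }1\le s\le T\Big)\ \ge\ \frac r8 .
\end{equation}
\end{lemma}

\begin{proof}
Consider a trajectory with $\xi_1,\dots,\xi_T\in U(M)$. Call a time $t\in\{1,\dots,T\}$ {\it good} if
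\[
\omega(\xi_{t+s})\le16\,\omega(\xi_t)/s^2\quad\text{for some }1\le s\le T-t .
\]
At least $T/2$ times are good. If not, there are times $t_0<t_1<\dots<t_{T/2}$ that are not good. Their $T/2$ gaps sum to at most $T$, so the product of the gaps is at most $2^{T/2}$. Then
\[
\omega(\xi_{t_{T/2}})>\omega(\xi_{t_0})\prod_{i=1}^{T/2}\frac{16}{(t_i-t_{i-1})^2}\ \ge\ \frac{16^{T/2}}{2^T}=M,
\]
a contradiction.

Let $a_q=\Pr_q(\xi_s\in U(16\,\omega(q)/s^2)\text{ for some }1\le s\le T)$. The trajectories just considered have probability at least $1/2$. Counting their good times and using the Markov property, we get $\sum_{q\in U(M)}G_qa_q\ge T/4$. Since $\sum_qG_q\le T$ and $0\le\rho_q\le T$,
\[
\frac T8\ \le\sum_{q\in U(M)}\rho_qy_q\Big(a_q-\frac18\Big)=\int_0^T\sum_{q\in U(M),\ \rho_q>x}y_q\Big(a_q-\frac18\Big)\,dx .
\]
So the inner sum is at least $1/8$ for some $x$. It ranges over a nonempty initial segment of the list. This segment is $U(r)$, where $r=1+y(U(r))\le M$ is the value of $\omega$ at its last point. Therefore
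\[
\sum_{q\in U(r)}y_qa_q\ \ge\ \frac{1+y(U(r))}8=\frac r8 .
\]
Finally $\omega(q)\le r$ on $U(r)$, which gives (\ref{eq:trap}).
\end{proof}

\begin{lemma}\label{lem:cluster}
If $p$ is trapped, in time $n^{O(M)}\mathrm{poly}(m)$ we can find either a cut, or a nonempty set $W\subseteq S\setminus A$ and a set $Q_W\subseteq S$ such that $|Q_W|\le2^{15}y(W)$ and
\begin{equation}\label{eq:cluster}
\min_{Q_W}g\le64\,(g(q)+T\eps)\quad\text{for every $q\in W$ and every slack function } g .
\end{equation}
\end{lemma}

\begin{proof}
Find $r$ satisfying (\ref{eq:trap}) by trying all values of $\omega$ up to $M$. Apply Lemma \ref{lem:local} with
\[
U_s=U(16r/s^2),\qquad \lambda=\frac1{432\,r},\qquad \nu=y/r\text{ on }U(r),\quad\nu=0\text{ elsewhere}.
\]
We have $\sum_sy(U_s)\le16r\pi^2/6<27r$ and $\Phi(X,\dots,X)\ge1/8$. If no cut is found, then
\[
\Phi(P_1,\dots,P_T)-\lambda\sum_s|Q_s|\ \ge\ \frac18-\frac1{16}-\frac1{32}=\frac1{32}.
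\]
Put $Q_W=\bigcup_sQ_s$. As $\Phi\le1$, we have $|Q_W|\le432r$. Let $W$ consist of the points of $U(r)$ from which the walk using $P_1,\dots,P_T$ is caught with probability at least $1/64$. Then $1/32\le\nu(W)+1/64$. So $y(W)\ge r/64$, and $|Q_W|\le2^{15}y(W)$.

Start this walk at $q\in W$, and stop it when it is first caught, or else at time $T$. A walk caught at time $s$ is in $Q_s$, because the columns of $P_s$ in $U_s\setminus Q_s$ are zero. So it stops in $Q_W$ with probability at least $1/64$. Since $g\ge0$ on $S$, Proposition \ref{prop:stop} gives (\ref{eq:cluster}).
\end{proof}

\begin{lemma}\label{lem:spread}
If $p$ is not trapped, in polynomial time we can establish one of the following.

(i) $\min_Ag\le4(g(p)+T\eps)$ for every slack function $g$.

(ii) There is an explicit probability vector $\mu^p\le8y/D$, supported on $S'$, such that $\mu^p(g)\le4(g(p)+T\eps)$ for every slack function $g$.
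\end{lemma}

\begin{proof}
Let $\mu_q$ be the probability that one of $\xi_1,\dots,\xi_T$ lies outside $U(M)$ and the first such point is $q$. The vector $\mu$ has total weight more than $1/2$, and $\mu(g)\le g(p)+T\eps$ by Proposition \ref{prop:stop}. If $\mu(A)\ge1/4$, then (i) holds. Otherwise $\mu(S'\setminus U(M))\ge1/4$. Let $\mu^p$ be the normalized restriction of $\mu$ to this set. By (\ref{eq:density}) and (\ref{eq:TM}), on its support $\mu^p_q\le4G_q\le8Ty_q/M\le8y_q/D$.
\end{proof}

\subsection{Solving the Completion Problem}

\algbox{Complete $(F,k)$}{
\item {\bf Step 0.} Let $\mathcal P$ be the set of feasible pairs.
\item {\bf Step 1.} Let $(y,X)$ be the element of $\mathcal P$ with the least sum of squares of entries. Set $A=F$ and $Q=\emptyset$.
\item {\bf Step 2.} If no point of $S$ is trapped with respect to $A$, go to Step 3. Otherwise apply Lemma \ref{lem:cluster} to a trapped point. If it gives a cut, add the cut to $\mathcal P$ and go to Step 1. If not, set $A\leftarrow A\cup W$, $Q\leftarrow Q\cup Q_W$, and repeat Step 2.
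\item {\bf Step 3.} Compute $L$ by Theorem \ref{thm:list}. Apply Lemma \ref{lem:spread} to each point of $L$, and let $L_2$ be the set of points in case (ii).
\item {\bf Step 4.} Apply Lemma \ref{lem:replace} to $L_2$ with $w=8y/D$, $\theta=1$, $\beta=1/D$, obtaining $L'$. Output $(Q\cup L')\setminus F$.
}

\begin{thm}\label{thm:complete}
There is an absolute constant $\alpha$ such that, under the promise (\ref{eq:promise}), Complete returns at most $\alpha k$ points whose union with $F$ has error $O(\eps(\log D+\log^*K))$. Its expected time is $n^{O(D\log D)}\mathrm{poly}(m)$.
\end{thm}

\begin{proof}
{\it Time.} The set $\mathcal P$ always contains $(y^*,X^*)$. Let $v$ and $v'$ be the pairs chosen in two consecutive executions of Step 1, viewed as vectors. The coefficient vector of a cut has Euclidean length at most $2n$, so $\Vert v'-v\Vert_2\ge1/(64Tn)$. As $v$ is the shortest vector of a convex set containing $v'$,
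\[
\Vert v'\Vert_2^2\ge\Vert v\Vert_2^2+\Vert v'-v\Vert_2^2 .
\]
Every feasible pair has $\Vert v\Vert_2^2\le2n$. Hence Step 1 is executed $O(T^2n^3)$ times. After each execution, $A$ grows at most $n$ times. The time bound follows from (\ref{eq:TM}).

{\it Size.} The sets $W$ found after the last cut are disjoint, so $|Q|\le2^{15}k$. In Step 4 we may take $\kappa=8k/D$, and $|L_2|=O(Dk)$. Thus $|L'|=O(k)$.

{\it Error.} Let $g$ be tight. By Theorem \ref{thm:list}, some $p\in F\cup L$ has $g(p)=O(\eps\log^*K)$. Suppose $p\notin F\cup L'$. If $p\in L_2$, then (\ref{eq:replace}) gives
\[
\min_{F\cup L'}g\le8(g(p)+T\eps)+\eps .
\]
Otherwise some $q\in A$ has $g(q)\le4(g(p)+T\eps)$. Either $q\in F$, or $q$ belongs to one of the sets $W$ and (\ref{eq:cluster}) gives $\min_Qg\le320(g(p)+T\eps)$. In every case the minimum of $g$ on $F\cup Q\cup L'$ is $O(\eps(T+\log^*K))$. Proposition \ref{prop:dual} completes the proof.
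\end{proof}

\begin{remark}\label{rem:bits}
The entries of a feasible pair sum to at most $2n$. So we may round the coefficients of a cut to $O(\log(nT))$ bits and relax its right-hand side, keeping its validity and half of its violation. Bit lengths then do not grow from one cut to the next.
\end{remark}

\section{Budgeted Vertex Algorithm (BVA)}\label{sec:bva}

It remains to pass from $\alpha k$ points to $k$. Take $\alpha$ to be an integer and put $B=64\alpha^2$. Let
\[
\delta=O(\eps(\log D+\log^*K))
\]
be the error bound of Theorem \ref{thm:complete}, increased if necessary so that $\delta\ge B\eps$. In the next definition and the two lemmas, $F$ and $Q$ are disjoint subsets of $S$ with $|Q|\le\alpha k$ and $\err(F\cup Q)\le\delta$.

\begin{definition}
A probability vector $\mu$ on $F\cup Q$ is {\it flat} if $\mu_q\le1/B$ for all $q\in Q$. A point $p\in Q$ is {\it exposed} if $\Vert p-\sum_q\mu_q\,q\Vert>6\delta$ for every flat $\mu$. A point $z\in S$ {\it guards} a point $x\in S$ if every slack function with $g(x)\le\delta$ satisfies $g(z)\le6B\delta$.
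\end{definition}

Being exposed and guarding can both be tested by convex programs.

\begin{lemma}\label{lem:thin}
If no point is exposed, in expected polynomial time we can find $Q'\subseteq Q$ with $|Q'|\le k$ and $\err(F\cup Q')\le56\alpha\delta$.
\end{lemma}

\begin{proof}
For each $p\in Q$, fix a flat vector $\mu^p$ whose barycenter is within $6\delta$ of $p$. Put each point of $Q$ into $Q'$ independently with probability $a=1/(4\alpha)$. The random variable $\mu^p(F\cup Q')$ has mean at least $a$ and variance at most $a/B$. By Chebyshev's inequality it is below $a/2$ with probability at most $4/(aB)=a$. Add to $Q'$ every $p$ for which this happens. The expected size of $Q'$ is at most $2a|Q|\le k/2$. Repeat until $|Q'|\le k$.

Let $g$ be tight, and take $p\in F\cup Q$ with $g(p)\le\delta$. If $p\notin F\cup Q'$, then $\mu^p(g)\le7\delta$ and $\mu^p(F\cup Q')\ge a/2$. Hence $\min_{F\cup Q'}g\le56\alpha\delta$.
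\end{proof}

\begin{lemma}\label{lem:isolate}
If some point is exposed, in polynomial time we can find $z\in Q$ and $E\subseteq S\setminus F$ such that $z$ guards every point of $E$, and $E$ meets every subset of $S$ of error at most $\eps$.
\end{lemma}

\begin{proof}
We first find a tight slack function $g_0$ such that $g_0>6\delta$ on $F$ and the set $Q_0=\{q\in Q:g_0(q)\le6\delta\}$ has fewer than $B$ points. If there is no flat vector, then $F=\emptyset$ and $|Q|<B$, and we take $g_0=0$. Otherwise separate the exposed point from the convex set of barycenters of flat vectors. The tight slack function $g_0$ in the separating direction has $\mu(g_0)>6\delta$ for every flat $\mu$. Unit masses on points of $F$, and uniform vectors on $B$ points of $Q$, are flat. So $g_0$ is as required.

Set $h=g_0$ and repeat the following. Choose $z\in F\cup Q$ with $h(z)\le2\delta$, and let $E=\{x\in S:h(x)\le2\eps\}$. If $z$ guards all of $E$, stop. Otherwise find $x\in E$ and a slack function $g$ with $g(x)\le\delta$ and $g(z)>6B\delta$, and update
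\[
h\ \leftarrow\ h+\frac gB-\min_S\Big(h+\frac gB\Big).
\]
Evaluating at $x$ shows that the constant subtracted is at most $2\eps+\delta/B\le3\delta/B$.

Consider the state after $j\le B$ updates, made with functions $g_1,\dots,g_j$. The function $h$ is $2$-Lipschitz and $\min_Sh=0$. So $h/2$ is a tight slack function, and the point $z$ exists. Moreover
\[
h\ \ge\ g_0+\frac{g_1+\dots+g_j}B-3\delta .
\]
Thus $h>3\delta$ on $F$, on $Q\setminus Q_0$, and at every point $z$ chosen earlier. Each $z$ is therefore a new point of $Q_0$, and the process stops after fewer than $B$ updates. At that moment $E$ is disjoint from $F$. By Proposition \ref{prop:dual} applied to $h/2$, it meets every set of error at most $\eps$.
\end{proof}

\algbox{BVA $(S,K,\eps,D)$}{
\item {\bf Step 0.} Set $Z=\emptyset$, $F=\emptyset$, $k=K$.
\item {\bf Step 1.} If $k=0$, output $Z$ and stop. Otherwise set $Q=$ {\bf Complete} $(F,k)$.
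\item {\bf Step 2.} If no point of $Q$ is exposed, compute $Q'$ by Lemma \ref{lem:thin}, output $Z\cup Q'$ and stop.
\item {\bf Step 3.} Compute $z$ and $E$ by Lemma \ref{lem:isolate}. Set $Z\leftarrow Z\cup\{z\}$, $F\leftarrow F\cup E$, $k\leftarrow k-1$. Go to Step 1.
}

\begin{remark}
Step 3 makes all of $E$ free, although only $z$ is selected. This is why errors do not accumulate. The set $E$ contains a point of the optimal solution, so the next completion problem has the same $\eps$ and a smaller budget. Free points are exchanged for their guards only once, at the end.
\end{remark}

The following is our main result.

\begin{thm}\label{thm:main}
Let $S\subset\mathbb{R}^m$ have $n\ge2$ points, and let $1\le K\le n$.

(1) Suppose $\opt_K\le\eps\le1$ and $D\ge2$ satisfies (\ref{eq:D}). Then BVA returns at most $K$ points of $S$ with error $O(\eps(\log D+\log^*K))$, in expected time $n^{O(D\log D)}\mathrm{poly}(m)$.

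(2) Suppose only $K$ is known and $m\ge2$. For any norm, $O(\log(2/\sigma_*))$ calls to BVA with $D=m$ give at most $K$ points of $S$ with error $O(\log m+\log^*K)\cdot\opt_K$.
\end{thm}

\begin{proof}
(1): Fix $O^*\subseteq S$ with $|O^*|\le K$ and $\err(O^*)\le\eps$. By Lemma \ref{lem:isolate}, each time BVA reaches Step 1 we have
\[
|Z|\le K-k,\qquad |O^*\setminus F|\le k,\qquad\text{every point of $F$ is guarded by a point of $Z$.}
\]
So the promise (\ref{eq:promise}) holds with $O=O^*\setminus F$. There are at most $K$ calls to Complete, and the output has at most $K$ points.

If BVA stops in Step 1, then $O^*\subseteq F$, and we put $Q'=\emptyset$. Whichever way it stops, $\err(F\cup Q')\le56\alpha\delta$. Let $g$ be tight, and take $x\in F\cup Q'$ with $g(x)\le56\alpha\delta$. If $x\in F$, apply the definition of guarding to the slack function $g/(56\alpha)$. It gives $z\in Z$ with $g(z)\le336\alpha B\delta$. By Proposition \ref{prop:dual}, $\err(Z\cup Q')\le336\alpha B\delta=O(\delta)$.

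(2): Compute the vertices of $\conv(S)$ by linear programming, and return them if there are at most $K$. Otherwise every set of $K$ points omits a vertex, so $\opt_K\ge\sigma_*>0$. Run BVA for each $\eps\in\{1,1/2,1/4,\dots\}$ with $\eps\ge\sigma_*$, abandon a run if $\mathcal P$ becomes empty, and keep the best output. The bounds on time and output size used the promise only to keep $\mathcal P$ nonempty. One of the values tried satisfies $\opt_K\le\eps<2\opt_K$, and (1) applies to it.
\end{proof}

For rational input, $\log(2/\sigma_*)$ is polynomial in the input length. If the output should consist of vertices of $\conv(S)$, as it does for AVTA, we can run BVA on the vertex set. The guarantee is then relative to the best $K$ vertices.

\begin{remark}
In $\mathbb{R}^3$ the factor can be made constant. There, halfspaces admit weighted $\theta$-nets of size $O(1/\theta)$, computable in polynomial time \citep{msw,bg}. Using such a net in the first paragraph of the proof of Theorem \ref{thm:list} gives $O(k)$ points and error $2\eps$. This procedure can take the place of Complete in BVA.
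\end{remark}

\section{BVA Under Input Perturbation}\label{sec:perturb}

We return to the model of \citet{avta}. The set $S=\{v_1,\dots,v_n\}$, of diameter $R$, is unknown. We are given $S_\eps=\{v_1^\eps,\dots,v_n^\eps\}$ and the bound $\eps R$ on the distances $\Vert v_i^\eps-v_i\Vert$. Every point of $S_\eps$ may be a vertex of $\conv(S_\eps)$.

\begin{thm}\label{thm:perturb}
Suppose $\conv(S)$ has at most $K$ vertices, $0<\eps\le1/2$, and $D\ge2$ satisfies (\ref{eq:D}). In expected time $n^{O(D\log D)}\mathrm{poly}(m)$, BVA finds at most $K$ points of $S_\eps$ whose convex hull is within Hausdorff distance $O(\eps R(\log D+\log^*K))$ of $\conv(S)$.
\end{thm}

\begin{proof}
The hulls of $S$ and $S_\eps$ are within $\eps R$ of each other, so we may assume $S_\eps$ has more than $K$ distinct points. Write $v_i$ as a convex combination of the vertices of $\conv(S)$. The same combination of the perturbed vertices is within $2\eps R$ of $v_i^\eps$. The diameter $R'$ of $S_\eps$ is at most $2R$. So $S_\eps$ satisfies $\opt_K\le\eps'$, where $\eps'=\min\{1,2\eps R/R'\}\ge\eps$, and (\ref{eq:D}) holds for $\eps'$. Apply Theorem \ref{thm:main}(1) to $S_\eps$ and use $\eps'R'\le2\eps R$.
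\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

In this section the norm is Euclidean. We show that the logarithms in Theorem \ref{thm:main} cannot be much improved.

An instance of {\it Label Cover} consists of a bipartite graph with sides $V_0$ and $V$, label sets $\Sigma_0$ and $\Sigma$, and a map $\pi_{av}:\Sigma_0\to\Sigma$ for each edge $av$. A labeling satisfies the edge $av$ if $\pi_{av}$ sends the label of $a$ to the label of $v$. We use the following consequence of the PCP theorem \citep{almss} and the parallel repetition theorem \citep{raz}, applied to the regular instances of \citet{feige}.

\begin{prop}\label{prop:lc}
For every fixed $s\in(0,1/2)$, it is NP-hard to distinguish {\rm yes-instances}, in which some labeling satisfies all edges, from {\rm no-instances}, in which no labeling satisfies more than a fraction $s$ of the edges. This holds for biregular graphs whose degrees and label sets have size at most $s^{-O(1)}$. \qed
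\end{prop}

Fix an integer $T\ge10$ and take an instance with $s=1/(48T^4)$. A {\it node} is either a triple $(t,v,b)$ with $0\le t<T$, $v\in V$, $b\in\Sigma$, said to lie in {\it layer} $t$, or the special node $\bot$, which forms layer $T$. We read every triple $(T,v,b)$ as $\bot$.

Let $j=(t,v,b)$ with $t<T$, and choose labels $\sigma_a\in\Sigma_0$ for the neighbors $a$ of $v$. Pick a uniform neighbor $a$ of $v$, then a uniform neighbor $v'$ of $a$, and let $\mu$ be the distribution of the node $(t+1,v',\pi_{av'}(\sigma_a))$. We call each pair $(j,\mu)$ obtained in this way a {\it rule}. Since $T$ is fixed, there are polynomially many rules.

\begin{definition}
A real function $f$ on the nodes is {\it admissible} if $f(\bot)=0$ and $f(j)\le1+\mu(f)$ for every rule $(j,\mu)$. A set $J$ of nodes is {\it closed} if for every rule $(j,\mu)$ with $j\in J$, the support of $\mu$ lies in $J\cup\{\bot\}$.
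\end{definition}

\begin{lemma}\label{lem:no}
There is an integer $N=T^{O(T)}$, depending only on $T$, with the following property. In a no-instance, for every set $Q$ of at most $3T^2|V|$ nodes there are a closed set $J$ with $|J|\le N$ and an admissible $f$ with values in $[0,T]$, such that $f$ vanishes on $Q$ and outside $J$, and $\max f\ge T/2-1$.
\end{lemma}

\begin{proof}
For a layer $t<T$ let $L_t(v)=\{b:(t,v,b)\in Q\}$. For $a\in V_0$, let $e_t(a)$ be the maximum over $\sigma\in\Sigma_0$ of the fraction of neighbors $v$ of $a$ with $\pi_{av}(\sigma)\in L_t(v)$. The lists $L_t(v)$ have average size at most $3T^2$. By regularity, at most a fraction $1/(4T)$ of the edges end at a list longer than $12T^3$. Give each $a$ its maximizing label, and each $v$ with a nonempty list a random label from it. This satisfies at most a fraction $s$ of the edges, so
\begin{equation}\label{eq:agree}
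\mathbb{E}_a\,e_t(a)\le\frac1{4T}+12T^3s=\frac1{2T}.
\end{equation}

Put $f(\bot)=0$. For $t=T-1,\dots,0$ define $H(t,v)=1+\min\mu(f)$, where the minimum is over the rules of a node $(t,v,b)$. These do not depend on $b$. Set $f(t,v,b)=0$ if $(t,v,b)\in Q$, and $f(t,v,b)=H(t,v)$ otherwise. Then $f$ is admissible, vanishes on $Q$, and $0\le H(t,v)\le T-t$. For $t<T-1$, with $a$ and $v'$ drawn as in a rule,
\[
H(t,v)\ \ge\ 1+\mathbb{E}\,H(t+1,v')-T\,\mathbb{E}\,e_{t+1}(a).
\]
If $v$ is uniform, so are $a$ and $v'$. By (\ref{eq:agree}), the average of $H(t,\cdot)$ exceeds that of $H(t+1,\cdot)$ by at least $1/2$. As $H(T-1,\cdot)=1$, some $v_0$ has $H(0,v_0)\ge T/2$.

Let $J$ consist of the nodes $(t,v,b)$, $t<T$, such that a walk of length $2t$ joins $v_0$ to $v$. It is closed and has $T^{O(T)}$ members. One of its nodes in layer $1$ has $f\ge T/2-1$. Now set $f$ to zero outside $J$. Since $J$ is closed and $f\ge0$, the function remains admissible.
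\end{proof}

We next represent such functions by linear functions. Let $G$ be the number of rules.

\begin{lemma}\label{lem:embed}
In polynomial time we can construct integer vectors $\varphi(j)$ for the nodes, with $\varphi(\bot)=0$, and $\psi(i)$ for $1\le i\le G$, with the following properties.

(a) For every $f$ and $J$ as in Lemma \ref{lem:no}, there is $u$ with $\Vert u\Vert\le1$ such that $\tilde f(j)=u^T\varphi(j)$ is admissible, equals $f$ on $J$, and is nonpositive outside $J$.

(b) For every $i_0$ there is $u'$ with $\Vert u'\Vert\le1$ such that $u'^T\psi(i_0)\ge0$, and $u'^T\psi(i)\le u'^T\psi(i_0)-T$ for $i\ne i_0$.

We can arrange either that the vectors have dimension $T^{O(T)}$, or that they have length $T^{O(T)}$.
\end{lemma}

\begin{proof}
For bounded length, use standard basis vectors: $\varphi(j)=TN\mathbf{e}_j$ for $j\ne\bot$, and $\psi(i)=T\mathbf{e}_i$. Take $u=f/(TN)$ and $u'=\mathbf{e}_{i_0}$.

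For bounded dimension, number the nodes $j$ of each layer $t<T$ by distinct integers $x_j\in\{1,\dots,|V||\Sigma|\}$. Give each such layer its own block of $2N+1$ coordinates. Let $\varphi(j)$ equal $\Gamma(1,x_j,\dots,x_j^{2N})$ in the block of its layer and zero elsewhere, for an integer $\Gamma$ fixed below. Let $J_t$ be the part of $J$ in layer $t$, and let $I_t$ be the Lagrange polynomial with $I_t(x_j)=f(j)$ on $J_t$. On layer $t$ put
\[
\tilde f(j)=I_t(x_j)-A_t\prod_{l\in J_t}(x_j-x_l)^2 .
\]
The numbers $A_t$ are chosen for $t=T-1,\dots,0$: let $A_t$ be the maximum of $|I_t(x_j)|$ on layer $t$ plus the maximum of $|\tilde f|$ on layer $t+1$. Then $\tilde f=f$ on $J$, so the rules of nodes in $J$ hold because $J$ is closed. If $j\notin J$, the product is at least $1$. So $\tilde f(j)$ is nonpositive and at most every value of $\tilde f$ on layer $t+1$, and the rules of $j$ hold as well.

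Put $\psi(i)=\Gamma(i,i^2)$ and $u'=(2Ti_0,-T)/\Gamma$, so that $u'^T\psi(i)=T(i_0^2-(i-i_0)^2)$. Since $T$ and $N$ are fixed, the coefficients of all the polynomials above are bounded by a fixed polynomial in $|V|$, independently of $f$, $J$ and $i_0$. So an integer $\Gamma$ of polynomial magnitude ensures $\Vert u\Vert\le1$ and $\Vert u'\Vert\le1$.
\end{proof}

\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ such that the following hold for the Euclidean norm and every integer $\alpha\ge1$.

(1) For every sufficiently large fixed $m$, it is NP-hard, given $S\subset\mathbb{Q}^m$ and $K$, to find at most $\alpha K$ points of $S$ with error at most $(c\log m/\log\log m)\opt_K$.

(2) For every sufficiently small fixed $\eps>0$, with $m$ part of the input, it is NP-hard to distinguish
\[
\opt_K\le\eps\qquad\text{from}\qquad\opt_{\alpha K}\ge c\,\eps\,\frac{\log(1/\eps)}{\log\log(1/\eps)}.
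\]
\end{thm}

\begin{proof}
Take $T\ge\max\{10,\alpha\}$ and the vectors of Lemma \ref{lem:embed}. The set $S$ consists of $G$ copies of the nodes and one point for each rule:
\[
p(i,j)=\big(0,\ \varphi(j),\ \psi(i)\big)\quad(1\le i\le G),\qquad z(j,\mu)=\Lambda\Big(-1,\ \varphi(j)-\sum_l\mu_l\varphi(l),\ 0\Big).
\]
Here $\Lambda$ is the least positive integer that bounds the lengths of all the points $p(i,j)$. Put $K=3GT|V|$.

In a yes-instance, fix a labeling that satisfies all edges, and let $b_v$ be the label of $v$. Choose all the points $z(j,\mu)$, and in each copy the node $\bot$ and the nodes $(t,v,b_v)$. These are at most $G(T|V|+2)<K$ points. For any other point $p(i,j)$, let $(j,\mu)$ be the rule given by the labeling. Then $x=\sum_l\mu_l\,p(i,l)$ is a convex combination of chosen points, and
\[
\Big(1-\frac1\Lambda\Big)x+\frac1\Lambda z(j,\mu)=p(i,j)-(1,0,0)-\frac x\Lambda .
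\]
Hence $R\cdot\opt_K\le2$.

In a no-instance, consider any set $Y$ of at most $\alpha K$ points of $S$. Some copy $i_0$ contains at most $3\alpha T|V|\le3T^2|V|$ of them. Apply Lemma \ref{lem:no} to the corresponding nodes, and take $u$ and $u'$ from Lemma \ref{lem:embed}. Let $\ell$ be the linear function with coefficient vector $(1,u,u')$, whose length is at most $2$. Put $h=u'^T\psi(i_0)\ge0$. Then $\ell\le h$ on $Y$:
\begin{itemize}
\item At a point $z(j,\mu)$ we have $\ell=\Lambda(\tilde f(j)-\mu(\tilde f)-1)\le0$, as $\tilde f$ is admissible.
\item In a copy $i\ne i_0$ we have $\ell\le\max\tilde f+h-T\le h$.
\item At a point $p(i_0,j)\in Y$ we have $\ell=\tilde f(j)+h\le h$.
\end{itemize}
On the other hand, some point of copy $i_0$ has $\ell\ge h+T/2-1$. Hence $R\cdot\opt_{\alpha K}\ge(T/2-1)/2\ge T/5$.

(1): Use the vectors of bounded dimension, with the largest $T$ for which the construction fits in $\mathbb{R}^m$. Then $T=\Omega(\log m/\log\log m)$. An approximation factor below $T/10$ would distinguish the two cases.

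(2): Use the vectors of bounded length, so that all points of $S$ have length $T^{O(T)}$. Take the largest $T$ for which this bound is at most $1/\eps$. Then $T=\Omega(\log(1/\eps)/\log\log(1/\eps))$. Add the point $(-\lceil2/\eps\rceil,0,0)$ to $S$. There is room for it in the solution of a yes-instance, and $\ell$ is negative on it, so both estimates persist. Now $2/\eps\le R\le4/\eps$. Thus $\opt_K\le\eps$ in a yes-instance, and $\opt_{\alpha K}\ge T\eps/20$ in a no-instance.
\end{proof}

\section{Conclusion}

In each fixed dimension $m$, one can find in expected polynomial time $K$ input points that approximate a convex hull within a factor $O(\log m+\log^*K)$ of the best possible, with no assumption on the input. For large $m$, a factor $c\log m/\log\log m$ is NP-hard to attain in the Euclidean norm. In Euclidean spaces of unrestricted dimension, $\eps^{-2}$ plays the role of $m$ in both statements.

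Two gaps remain between these bounds: the factor $\log\log m$, and the additive term $\log^*K$. We do not know whether a constant factor is possible in any fixed dimension $m\ge4$. For the same reason, our Euclidean bound is informative only while $\eps\log^*K$ is small. Finally, BVA uses exhaustive search and large constants. It shows what accuracy is attainable, and is not meant to compete with AVTA in speed.

\begin{thebibliography}{99}

\bibitem[Archer(2001)]{archer}
A.~Archer. Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. In \emph{IPCO}, 2001.

\bibitem[Arora et~al.(1998)]{almss}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Arora et~al.(2012)]{agkm}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{STOC}, 2012.

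\bibitem[Awasthi et~al.(2018)]{avta}
P.~Awasthi, B.~Kalantari, and Y.~Zhang. Robust vertex enumeration for convex hulls in high dimensions. arXiv:1802.01515, 2018.

\bibitem[Ben-Tal and Nemirovski(2001)]{btn}
A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2), 2001.

\bibitem[Bhattacharyya et~al.(2023)]{bkk}
C.~Bhattacharyya, R.~Kannan, and A.~Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

\bibitem[Bittorf et~al.(2012)]{hottopixx}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~Tropp. Factoring nonnegative matrices with linear programs. In \emph{NIPS}, 2012.

\bibitem[Blum et~al.(2016)]{bhr}
A.~Blum, S.~Har-Peled, and B.~Raichel. Sparse approximation via generating point sets. In \emph{SODA}, 2016. arXiv:1507.02574.

\bibitem[Boucheron et~al.(2005)]{bbl}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

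\bibitem[Br\"onnimann and Goodrich(1995)]{bg}
H.~Br\"onnimann and M.~T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete \& Computational Geometry}, 14, 1995.

\bibitem[Carr et~al.(2000)]{carr}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.

\bibitem[Chuzhoy et~al.(2005)]{chuzhoy}
J.~Chuzhoy, S.~Guha, E.~Halperin, S.~Khanna, G.~Kortsarz, R.~Krauthgamer, and J.~Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. \emph{Journal of the ACM}, 52(4), 2005.

\bibitem[Clarkson(1993)]{clarkson}
K.~L. Clarkson. Algorithms for polytope covering and approximation. In \emph{WADS}, 1993.

\bibitem[Feige(1998)]{feige}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Gillis and Luce(2014)]{gillisluce}
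N.~Gillis and R.~Luce. Robust near-separable nonnegative matrix factorization using linear optimization. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Har-Peled and Raichel(2023)]{budgeted}
S.~Har-Peled and B.~Raichel. On the budgeted Hausdorff distance problem. arXiv:2306.02151, 2023.

\bibitem[Kalantari(2015)]{kalantari}
B.~Kalantari. A characterization theorem and an algorithm for a convex hull problem. \emph{Annals of Operations Research}, 226(1), 2015.

\bibitem[Klimenko and Raichel(2021)]{klimenko}
G.~Klimenko and B.~Raichel. Fast and exact convex hull simplification. arXiv:2110.00671, 2021.

\bibitem[Lov\'asz and Simonovits(1990)]{ls}
L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{FOCS}, 1990.

\bibitem[Matou\v{s}ek et~al.(1990)]{msw}
J.~Matou\v{s}ek, R.~Seidel, and E.~Welzl. How to net a lot with little: small $\eps$-nets for disks and halfspaces. In \emph{Symposium on Computational Geometry}, 1990.

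\bibitem[Mustafa et~al.(2015)]{mrr}
N.~H. Mustafa, R.~Raman, and S.~Ray. Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. \emph{SIAM Journal on Computing}, 44(6), 2015.

\bibitem[Panigrahy and Vishwanathan(1998)]{pv}
R.~Panigrahy and S.~Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. \emph{Journal of Algorithms}, 27(2), 1998.

\bibitem[Raz(1998)]{raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\end{thebibliography}

\end{document}
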